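\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\overset{\mathrm{w}}{\rightarrow}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{On dimension-free optimal estimation of parametric spectral measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extreme value copulas can be modelled by convex combinations of $p$ given
spectral measures. For known margins, Beran and Mainik proved asymptotic
normality of a projection estimator of the weights at identifiable interior
points. Here the maximum likelihood estimator is shown to have squared
Hellinger risk at most $Cp/n$, where $C$ is a numerical constant. The bound
holds for every sample size, dimension, choice of spectral measures and point
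of the closed parameter simplex, and its order is optimal. Limit laws are
derived on the whole simplex. In the interior the estimator is efficient. On
the boundary it attains the optimal rate for each weight, which lies between
$n^{-1/2}$ and $n^{-1}$. Examples show that projection can lose a power of $n$.
\end{abstract}

\section{Introduction}

Samples of multivariate extremes are often small compared with their
dimension. Beran and Mainik \cite{BM} therefore model the spectral measure as a
convex combination of $p$ known basis elements, and estimate the weights
$\theta$ by projecting a nonparametric estimate of the Pickands function. Their
main theorem gives a normal limit at rate $n^{-1/2}$. The margins are known,
the basis and the dimension $d$ are fixed, the weights are identifiable, and no
true weight is zero. The last condition fails as soon as one basis element is
superfluous.

Several related results are available. Limits of projection estimators on the
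boundary are given, at rate $n^{-1/2}$, in \cite{FGS,GS12}, and a consistent
penalized estimator for boundary parameters in \cite{MKS}. Dombry, Engelke and
Oesting \cite{DEO} prove that suitable local maxima of a max-stable likelihood
are efficient at interior points. They assume Lebesgue densities and envelope
conditions. Tawn \cite{T} found infinite Fisher information at independence in
particular bivariate models. General finite sample bounds for maximum
likelihood \cite{WS,Sp} rest on entropy or smoothness conditions, whose
constants have to be controlled in each model.

More is known about convex combinations of \emph{densities}. Compton et al.\
\cite{CLMQZ} show that their local Hellinger entropy is $O(p)$ for every
dictionary, which gives risk bounds without logarithms. Battey, McCullagh and
Xiang \cite{BMX} describe the boundary behaviour for two components. These
results do not apply to mixtures of spectral measures. There the density is an
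exponential times a polynomial of degree up to $d$ in $\theta$, and the set of
laws is not convex in general.

The main result of this paper (Theorem~\ref{thm:1}) is that the maximum
likelihood estimator $\hat\theta$ nevertheless satisfies
\[
P\Bigl(H^2(\hat\theta,\theta^0)>C\,\frac{p+x}{n}\Bigr)\le e^{-x}\qquad(x>0),
\]
where $H$ is the Hellinger distance and $C$ is a numerical constant. There is
no condition on $n$, $p$, $d$, the basis or the true value $\theta^0$. In
particular, the copulas may be singular and the weights need not be
identifiable. We know of no earlier bound of this kind for any estimator in
this model. Theorem~\ref{thm:2} then improves the limit theorem of \cite{BM}.
It covers every point of the simplex, with the smallest possible covariance in
the interior and the best possible rates on the boundary.

The proof uses two consequences of max-stability, both free of the dimension.
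Near any of its members the model is almost linear (Lemma~\ref{lem:near}). Far
from that member, the overlap of the laws decays at least polynomially
(Lemma~\ref{lem:far}). Continuing the likelihood to complex weights turns these
facts into a maximal inequality.

Section 2 fixes notation. Section 3 constructs the likelihood and proves the
two geometric lemmas. The theorems are in section 4, examples in section 5, and
limitations are discussed in section 6.

\section{Basic definitions}

Let $X_1,\dots,X_n$ be iid vectors in $\mathbb R^d$, $d\ge2$, with known
continuous margins $F_1,\dots,F_d$, and put $Y_{i,j}=-\log F_j(X_{i,j})$. A
\emph{spectral measure} is a measure $\Psi$ on the unit simplex $\Delta_d$ with
$\int w_j\,d\Psi(w)=1$ for all $j$. Fix arbitrary spectral measures
$\Psi_1,\dots,\Psi_p$. Their tail dependence functions are
\[
\ell_k(y)=\int\max_j(w_jy_j)\,d\Psi_k(w)\le\|y\|_1\qquad(y\in[0,\infty)^d),
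\]
and the Pickands function $A_k$ is the restriction of $\ell_k$ to $\Delta_d$.
For $z\in\mathbb C^p$ write $\ell_z=\sum z_k\ell_k$ and $A_z=\sum z_kA_k$. For
nonzero $z\in[0,\infty)^p$ let $P_z$ be the law on $(0,\infty)^d$ with
$P_z(Y>y)=e^{-\ell_z(y)}$. The model of \cite{BM}, with its boundary included,
states that $Y_i\sim P_{\theta^0}$ for some $\theta^0$ in
\[
\Theta=\{\theta\in[0,1]^p:\theta_1+\dots+\theta_p=1\}.
\]
Let $\mathbb C_0^p$ be the space of complex vectors whose coordinates sum to
zero.

We write $\|\nu\|$ for the total variation norm of a complex measure, so that
probability measures have norm one. The Hellinger distance and the overlap are
given by
\[
H^2(\theta,\eta)=\int\bigl(\sqrt{dP_\theta}-\sqrt{dP_\eta}\bigr)^2,\qquad
a(\theta,\eta)=\|P_\theta\wedge P_\eta\|=1-\tfrac12\|P_\theta-P_\eta\|.
\]
Le Cam's inequality $a\ge\frac12(1-H^2/2)^2$ holds for any two laws.

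For positive $t_1,\dots,t_k$ with sum one, let $T_t(\nu_1,\dots,\nu_k)$ be the
image of $\nu_1\otimes\dots\otimes\nu_k$ under the componentwise minimum
$(y^1,\dots,y^k)\mapsto\min_i y^i/t_i$. We write $T_k$ when all $t_i=1/k$.
Since $\ell_\theta(y)$ is homogeneous in $y$ and linear in $\theta$,
\begin{equation}\label{eq:stab}
T_t(P_{\theta^1},\dots,P_{\theta^k})=P_{t_1\theta^1+\dots+t_k\theta^k}.
\end{equation}
In particular, $K_{\theta,t}\nu=T_{(t,1-t)}(\nu,P_\theta)$ defines a Markov
kernel that sends $P_\eta$ to $P_{\theta+t(\eta-\theta)}$. Here $0<t\le1$, and
$K_{\theta,1}$ is the identity. These kernels form the max-stable
Ornstein--Uhlenbeck semigroup of \cite{CD}.

\section{Parametric spectral measures: estimation and geometry}

\subsection{Estimation}

The estimator of $(\theta_1,\dots,\theta_{p-1})$ in \cite{BM} is
$S^{-1}\int h\,(\widehat A-A_p)\,dM$. Here $h=(A_k-A_p)_{k<p}$, $M$ is a
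probability measure on $\Delta_d$ for which $S=\int hh^TdM$ is invertible, and
$\widehat A$ is one of two nonparametric estimators studied in \cite{GS11}. The
two asymptotic covariances, $V$ and $V_{OLS}$, are both of the form
$\mathrm{cov}\,\varphi(Y_1)$, where
\begin{equation}\label{eq:phi}
\varphi(y)=S^{-1}\int h(w)A_{\theta^0}(w)
\Bigl\{-\log\min_j\frac{y_j}{w_j}+\lambda(w)^T\log y\Bigr\}dM(w).
\end{equation}
The function $\lambda$ is bounded, and it is zero in the case of $V$.

We use the likelihood instead. It exists for every basis, as the decomposition
into extremal points due to Dombry and \'Eyi-Minko \cite{DE} shows.

\begin{lemma}\label{lem:lik}
There are a $\sigma$-finite measure $\mu$ and a polynomial $Q(z,y)$ in $z$, of
degree at most $d$ and with nonnegative measurable coefficients, such that
\[
f_z(y)=e^{-\ell_z(y)}Q(z,y)
\]
is a $\mu$-density of $P_z$ for all nonzero $z\in[0,\infty)^p$. For
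$\theta\in\Theta$ and $\delta=1/(4pd)$, the Taylor series
$f_{\theta+z}=\sum_\alpha c_\alpha z^\alpha$ satisfies
$\sum_\alpha|c_\alpha|\delta^{|\alpha|}\le\bar f$ for a function $\bar f$ with
$\int(1+\|y\|_1^2+\|\log y\|_1)\bar f\,d\mu<\infty$.
\end{lemma}

\begin{proof}
Let $\Lambda_k$ be the image of $ds\,d\Psi_k(w)$, $s>0$, under
$(s,w)\mapsto(s/w_j)_{j\le d}\in(0,\infty]^d$. The componentwise minimum of a
Poisson process with intensity $\Lambda_z=\sum z_k\Lambda_k$ has law $P_z$.
Almost surely each coordinate of the minimum is attained by exactly one point.
Let $G_m$ be the set of $m$-tuples with finite minimum in which each coordinate
of the minimum is attained exactly once and each member attains at least one.
The multivariate Mecke formula \cite[Theorem 4.4]{LP} gives
\[
P_z(B)=\sum_{m=1}^d\frac1{m!}\int_{G_m}1_B(\min_ix^i)\,
e^{-\ell_z(\min_ix^i)}\,\Lambda_z(dx^1)\cdots\Lambda_z(dx^m).
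\]
Expanding the product gives
$P_z=e^{-\ell_z}\sum_{1\le|\alpha|\le d}z^\alpha\mu_\alpha$, with measures
$\mu_\alpha$ that do not depend on $z$. Taking $z=\mathbf 1=(1,\dots,1)$ shows
that they are $\sigma$-finite. Set $\mu=\sum\mu_\alpha$. Since the coefficients
of $Q$ are nonnegative,
\[
\sum|c_\alpha(y)|\delta^{|\alpha|}
\le e^{2\ell_{\delta\mathbf 1}(y)}f_{\theta+\delta\mathbf 1}(y)
\le e^{\max_jy_j/2}f_{\theta+\delta\mathbf 1}(y)=:\bar f(y).
\]
The margins of $P_{\theta+\delta\mathbf 1}$ are exponential with rate above
one, so the Cauchy--Schwarz inequality gives the stated integrability.
\end{proof}

We use the same formula for $f_z$ when $z$ is complex, and identify functions
in $L^1(\mu)$ with measures. The likelihood $L_n(z)=\prod_if_z(Y_i)$ is an
entire function. Let $\hat\theta$ be any measurable global maximizer of $L_n$
on the compact set $\Theta$.

\subsection{Nearby laws}

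For $\theta\in\Theta$, $0<r\le1$ and a complex measure $\nu$ put
\[
\|\nu\|_{\theta,r}=\inf\bigl\{\|g\|_{L^2(P_\theta)}+\|\beta\|/r:\
\nu=gP_\theta+\beta\bigr\}.
\]
This norm satisfies $\|\nu\|\le\|\nu\|_{\theta,r}\le\|\nu\|/r$, so $r=1$ gives
total variation. Moreover,
\begin{equation}\label{eq:mult}
\|T_k(\nu_1,\dots,\nu_k)\|_{\theta,r}\le\prod_i\|\nu_i\|_{\theta,r}.
\end{equation}
To see this, write $\nu_i=g_iP_\theta+\beta_i$ and expand. By \eqref{eq:stab},
the $P_\theta$-density of $T_k(g_1P_\theta,\dots,g_kP_\theta)$ is a conditional
expectation of $\prod g_i(y^i)$. Its $L^2$ norm is thus at most
$\prod\|g_i\|_2$. Each other term contains a factor $\beta_i$, so together they
have total variation at most
$r\{\prod(\|g_i\|_2+\|\beta_i\|/r)-\prod\|g_i\|_2\}$. This proves
\eqref{eq:mult}.

For $b>0$ and $u\in\mathbb C$ let $m_b(u)=\min(|u|,|u|^2/b)$, and let
$m_0(u)=|u|$. We use the elementary inequalities
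\begin{equation}\label{eq:elem}
\begin{gathered}
m_b(u+v)\le4|u|^2/b+2|v|,\qquad
\bigl(\sqrt{|b+u|}-\sqrt b\bigr)^2\le m_b(u),\\
|b+u|-b-\operatorname{Re}u\le2m_b(u).
\end{gathered}
\end{equation}
For $\Phi_\theta(u)=\int m_{f_\theta}(u)\,d\mu$ they imply
\begin{equation}\label{eq:Phi}
H^2(\theta,\eta)\le\Phi_\theta(f_\eta-f_\theta),\qquad
\Phi_\theta(u)\le4\|u\|_{\theta,r}^2+2r\|u\|_{\theta,r}.
\end{equation}
Write $D_\theta z=\sum_kz_k\,\partial f_\theta/\partial\theta_k$. This is in
$L^1(\mu)$ by Lemma~\ref{lem:lik}.

\begin{lemma}\label{lem:near}
Let $\theta,\eta\in\Theta$ and $0<r\le1$.

(a) If $z\in\mathbb C_0^p$ and $b=\|D_\theta z\|_{\theta,r}\le1/6$, then
$f_{\theta+z}\in L^1(\mu)$, $\int f_{\theta+z}\,d\mu=1$, and
$\|f_{\theta+z}-f_\theta-D_\theta z\|_{\theta,r}\le4b^2$.

(b) If $H(\theta,\eta)\le r\le1/30$, then
$\|D_\theta(\eta-\theta)\|_{\theta,r}\le12r$.
\end{lemma}

\begin{proof}
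(a) As in the theory of analytic semigroups \cite{Pa}, higher derivatives are
powers of the first. Write $f_{\theta+z}=\sum_kg_k(z)$, with $g_k$ homogeneous
of degree $k$. For $z\in\Theta-\theta$ and small $s_i\ge0$,
\[
T_k(P_{\theta+s_1z},\dots,P_{\theta+s_kz})=P_{\theta+(s_1+\dots+s_k)z/k}.
\]
By Lemma~\ref{lem:lik}, both sides are power series in $s$ that converge in
total variation. Comparing the coefficients of $s_1\cdots s_k$ gives
\begin{equation}\label{eq:tree}
g_k(z)=\frac{k^k}{k!}\,T_k(D_\theta z,\dots,D_\theta z),\qquad
\int g_k(z)\,d\mu=0\qquad(k\ge1).
\end{equation}
These identities are polynomial in $z$. The set $\Theta-\theta$ has interior
points in $\mathbb C_0^p\cap\mathbb R^p$, so they hold on $\mathbb C_0^p$. The
ratios of successive coefficients $k^k/k!$ are at most $e$. Hence
\eqref{eq:mult} gives
$\sum_{k\ge2}\|g_k(z)\|_{\theta,r}\le2b^2/(1-eb)\le4b^2$. The series therefore
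converges in $L^1(\mu)$, and its pointwise sum is $f_{\theta+z}$.

(b) Split $f_\eta-f_\theta$ according to whether $f_\eta\le4f_\theta$ or not.
This gives a decomposition with $\|g\|_2\le3H$ and $\|\beta\|\le3H^2$. Put
$\nu_j=P_{\theta+2^{-j}(\eta-\theta)}-P_\theta$ and $b_j=\|\nu_j\|_{\theta,r}$,
so that $b_0\le6r\le1/5$. By \eqref{eq:stab},
\[
T_2(\nu_j,\nu_j)=\nu_j-2\nu_{j+1},
\]
and so $b_{j+1}\le b_j(1+b_j)/2$. It follows that $b_j\le(3/5)^jb_0$, and then
that $2^jb_j\le b_0\exp(\sum_ib_i)\le2b_0$. Finally,
$2^j\nu_j\to D_\theta(\eta-\theta)$ in total variation.
\end{proof}

\subsection{Distant laws}

The number of Hellinger balls of a fixed radius needed to cover the model can
grow without bound with $d$, even if $p=2$. The next lemma compensates for
this.

\begin{lemma}\label{lem:far}
There is a numerical constant $\kappa\ge1$ such that
\[
\|D_\theta(\eta-\theta)\|\le(2/a)^\kappa
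\]
whenever $\theta,\eta\in\Theta$ and $a=a(\theta,\eta)>0$.
\end{lemma}

\begin{proof}
We first approximate $P_\theta$ by a law whose density is bounded relative to
another member of the model. Let $\chi=(P_\theta\wedge P_\eta)/a$, and let
$g\le1/a$ be its $P_\theta$-density. Put
\[
m=\lceil10^6/a\rceil,\qquad \eta'=\theta+(\eta-\theta)/m,\qquad
P'=T_m(\chi,P_\theta,\dots,P_\theta).
\]
Since $\chi\le P_\eta/a$, we have $P'\le P_{\eta'}/a$. By symmetry, $P'$ is
also the image of $m^{-1}\sum_ig(y^i)\,P_\theta^{\otimes m}$ under the map
defining $T_m$. The variance of $g$ is at most $1/a$. With $\KL$ denoting
relative entropy, we get
\begin{equation}\label{eq:start}
\|P'-P_\theta\|\le(ma)^{-1/2}\le10^{-3},\qquad
\KL(P'\,|\,P_{\eta'})\le\log(1/a).
\end{equation}

Next we show that each dyadic scale uses up a fixed amount of this entropy. Let
$\nu_s=P_{\theta+s(\eta'-\theta)}$ and $N=\|D_\theta(\eta'-\theta)\|$. Suppose
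$N\ge2$. For $0\le j<q=\lfloor\log_2N\rfloor$ put $u_j=2^j/N\le1/2$ and
$\Gamma_j=K_{\eta',1-u_j}$. This kernel fixes $P_{\eta'}$ and sends $\nu_s$ to
$\nu_{s'}$, where $s'=s+u_j(1-s)$. Define
\[
\pi_0=P_\theta,\qquad\pi_{j+1}=\tfrac12(\pi_j+\Gamma_j\pi_j).
\]
By induction, $\pi_j$ is a mixture of laws $\nu_s$ with $s\le u_j$. Then
$\Gamma_j\pi_j$ is the corresponding mixture of the $\nu_{s'}$, and
$s+u_j/2\le s'\le2u_j$.

Apply $K_{\theta,t}$ to both mixtures, with $t=2^{-j}\tau$ and $\tau=1/80$. It
sends $\nu_s$ to $\nu_{ts}$. By Lemma~\ref{lem:near}(a) with $r=1$,
\[
\|\nu_{ts}-P_\theta-tsD_\theta(\eta'-\theta)\|\le4(tsN)^2\qquad(s\le2u_j).
\]
Kernels contract total variation, and $tu_jN=\tau$. Therefore
\[
\|\Gamma_j\pi_j-\pi_j\|\ge\tau/2-4\tau^2-16\tau^2=1/320.
\]
Define $\pi_j'$ by the same recursion, starting from $P'$. Then
$\|\pi_j'-\pi_j\|\le10^{-3}$, and hence
$\|\Gamma_j\pi_j'-\pi_j'\|\ge10^{-3}$.

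For laws $\pi,\pi^*$ with midpoint $\bar\pi$, one has
\[
\KL(\pi|P_{\eta'})+\KL(\pi^*|P_{\eta'})-2\KL(\bar\pi|P_{\eta'})
=\KL(\pi|\bar\pi)+\KL(\pi^*|\bar\pi)\ge\tfrac14\|\pi-\pi^*\|^2
\]
by Pinsker's inequality, provided the entropies are finite. Take $\pi=\pi_j'$
and $\pi^*=\Gamma_j\pi_j'$. As $\Gamma_j$ does not increase entropy relative to
$P_{\eta'}$, we obtain
\[
\KL(\pi_{j+1}'|P_{\eta'})\le\KL(\pi_j'|P_{\eta'})-10^{-6}/8.
\]
By \eqref{eq:start}, $q\le8\cdot10^6\log(1/a)$. Thus
$N\le2a^{-8\cdot10^6}$, which is also true if $N<2$. Since
$\|D_\theta(\eta-\theta)\|=mN$, the lemma holds with $\kappa=10^7$.
\end{proof}

\section{Finite sample and asymptotic results}

From now on $f_0$, $D$, $\Phi$ and $\|\cdot\|_r$ refer to the true parameter
$\theta^0$. Let $R_n(z)=L_n(z)/L_n(\theta^0)$.

\begin{theorem}\label{thm:1}
There are numerical constants $c>0$ and $C\ge1$ such that the following holds
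for all $d$, $p$, $\Psi_1,\dots,\Psi_p$ and $\theta^0\in\Theta$. If $n\ge Cp$,
then
\begin{equation}\label{eq:main}
E\sup_{\theta\in\Theta}R_n(\theta)^{1/2}e^{cnH^2(\theta,\theta^0)}\le e^{Cp}.
\end{equation}
For all $n\ge1$ and $x>0$,
\begin{equation}\label{eq:tail}
P\bigl(nH^2(\hat\theta,\theta^0)>C(p+x)\bigr)\le e^{-x}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\rho(z)=\int\sqrt{|f_z|f_0}\,d\mu$. Then $E|R_n(z)|^{1/2}=\rho(z)^n$, and
$\rho(\theta)=1-H^2(\theta,\theta^0)/2$ on $\Theta$.

\emph{Step 1: a maximal inequality.} For nonempty $B\subset\Theta$, let $[B]$
consist of all finite sums $\sum c_i(\theta^i-\theta^0)$ with $\theta^i\in B$,
$c_i\in\mathbb C$ and $\sum|c_i|\le1$. We claim that, for $0<\eps\le1$,
\begin{equation}\label{eq:max}
E\sup_{\theta\in B}R_n(\theta)^{1/2}
\le(2/\eps)^{2p}\sup_{\theta\in B,\ \zeta\in\eps[B]}\rho(\theta+\zeta)^n.
\end{equation}
This is trivial if $[B]=\{0\}$. Otherwise let $O$ be the interior of $\eps[B]$
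in its linear span, which has real dimension at most $2p$. The function
$t\mapsto|R_n(\theta+t\zeta)|^{1/2}$ is subharmonic on $\mathbb C$, so its
value at zero is at most its mean over the unit circle. Integrate this over
$\zeta\in O$. Since $O$ is invariant under multiplication by complex numbers of
modulus one,
\[
\sup_{\theta\in B}R_n(\theta)^{1/2}
\le\frac1{\mathrm{vol}(O)}\int_{B+O}|R_n(z)|^{1/2}\,dz.
\]
Take expectations and use $B+O\subset\theta^0+2[B]$ to get \eqref{eq:max}.

\emph{Step 2: nearby parameters.} Let $r\le r_0=10^{-6}$, and suppose that
$H(\cdot,\theta^0)\le r$ on $B$. Take $\theta\in B$ and $\zeta\in10^{-4}[B]$,
and put $u=f_{\theta+\zeta}-f_\theta$. By Lemma~\ref{lem:near}(b),
$\|D(\theta-\theta^0)\|_r\le12r$ and $\|D\zeta\|_r\le12\cdot10^{-4}r$. Two
applications of part (a) give $\int u\,d\mu=0$ and
\[
\|u\|_r\le12\cdot10^{-4}r+4(12r)^2+4(13r)^2<r/400.
\]
Write $u=gf_0+\beta$ with $\|g\|_2+\|\beta\|/r\le r/400$. The set
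$\{f_\theta<f_0/4\}$ has $P_{\theta^0}$-probability at most $4r^2$. On it we
bound $m_{f_\theta}(u)$ by $|g|f_0+|\beta|$. Off it, \eqref{eq:elem} gives the
bound $16|g|^2f_0+2|\beta|$. Hence
\[
\Phi_\theta(u)\le16\|g\|_2^2+2r\|g\|_2+2\|\beta\|\le r^2/100.
\]
Again by \eqref{eq:elem}, $\int|f_{\theta+\zeta}|\,d\mu\le1+2\Phi_\theta(u)$
and
\[
\int\bigl(|f_{\theta+\zeta}|^{1/2}-f_0^{1/2}\bigr)^2d\mu
\ge\tfrac12H^2(\theta,\theta^0)-\Phi_\theta(u).
\]
Expanding the square yields
$\rho(\theta+\zeta)\le1-H^2(\theta,\theta^0)/4+r^2/32$. With $C_1=20000^2$,
inequality \eqref{eq:max} now gives
\[
E\sup_{r/2<H\le r}R_n^{1/2}\le C_1^pe^{-nr^2/32},\qquad
E\sup_{H\le r}R_n^{1/2}\le C_1^pe^{nr^2/32}.
\]
Use the first bound for those radii $r=2^{-j}r_0$, $j\ge0$, with $nr^2>1$, and
the second for the remaining ball. For $c\le1/64$, the set $\{H\le r_0\}$ thus
contributes at most $C_1^p(2+\sum_{i\ge0}e^{-4^i/64})$ to \eqref{eq:main}.

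\emph{Step 3: distant parameters.} Let $b=1-r_0^2/2$ and
\[
B_j=\{\theta\in\Theta:b^{j+1}<\rho(\theta)\le b^j\}\qquad(j\ge1).
\]
On $B_j$ the overlap with $\theta^0$ is at least $a=b^{2j+2}/2$. Put
$N=(4/a)^\kappa$, and take $\theta,\eta\in B_j$. Lemma~\ref{lem:far} gives
$\|D(\eta-\theta^0)\|\le N$. Let $\eta'=\theta^0+t(\eta-\theta^0)$ with
$t=a/(6N)$. By Lemma~\ref{lem:near}(a), $\|f_{\eta'}-f_0\|\le a/2$, and so
$a(\theta,\eta')\ge a/2$. Now apply Lemma~\ref{lem:far} at the point $\theta$.
It bounds both $\|D_\theta(\eta'-\theta)\|$ and $\|D_\theta(\theta^0-\theta)\|$
by $N$. Subtraction gives
\[
\|D_\theta(\eta-\theta^0)\|\le2N/t=12N^2/a.
\]
Choose $\gamma=b^j(1-\sqrt b)^2/2$ and $\eps=\gamma a/(12N^2)$. For
$\zeta\in\eps[B_j]$ we have $\|D_\theta\zeta\|\le\gamma$, and thus
$\|f_{\theta+\zeta}-f_\theta\|\le2\gamma$ by Lemma~\ref{lem:near}(a).
Consequently
\[
\rho(\theta+\zeta)\le\rho(\theta)+\sqrt{2\gamma}\le b^{j/2}.
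\]
Also $(2/\eps)^2\le e^{C_2j}$ for a numerical constant $C_2$. By
\eqref{eq:max},
\[
E\sup_{B_j}R_n^{1/2}\le e^{C_2pj}b^{nj/2}\le b^{nj/4}
\]
once $n/p$ exceeds a numerical constant. Take $c=\log(1/b)/16$. Since
$H^2\le2$, the sets $B_j$ together contribute at most $\sum_{j\ge1}b^{nj/8}$ to
\eqref{eq:main}, and this is bounded by a numerical constant.

On $\{\theta:\rho(\theta)=0\}$ the likelihood vanishes almost surely on a
countable dense subset, and hence everywhere. This proves \eqref{eq:main} with
some constant $C_0$. For $n\ge C_0p$, \eqref{eq:tail} follows from
$R_n(\hat\theta)\ge1$ and Markov's inequality, with a larger constant. For
$n<C_0p$ it follows from $H^2\le2$.
\end{proof}

Thus the fitted copula gives the probabilities of all events simultaneously
with an error of order at most $\sqrt{p/n}$. The same holds for $A_{\hat\theta}$
in the supremum norm, since $P_\theta(Y>w)=e^{-A_\theta(w)}$. A given feature of
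the model may be easier to estimate than this. The estimator then adapts to it.

\begin{corollary}\label{cor:1}
Let $q$ be a seminorm on $\mathbb R^p$, for instance $q(v)=|A_v(w)|$, and let
\[
q_n=\max\{q(\theta-\theta^0):\theta\in\Theta,\ nH^2(\theta,\theta^0)\le1\}.
\]
If $900C(p+x)\le n$, then
$P\bigl(q(\hat\theta-\theta^0)>100C(p+x)q_n\bigr)\le e^{-x}$. Conversely, there
is $\theta^1\in\Theta$ such that every estimator $\tilde\theta$ satisfies
$\max_{j=0,1}P_{\theta^j}\bigl(q(\tilde\theta-\theta^j)\ge q_n/2\bigr)\ge1/16$.
\end{corollary}

\begin{proof}
Put $r^2=C(p+x)/n$, $s^2=1/n$ and $v=\hat\theta-\theta^0$. If
$H(\hat\theta,\theta^0)\le r$, then $\|Dv\|_s\le(r/s)\|Dv\|_r\le12r^2/s$. For
$t=s^2/(100r^2)$, Lemma~\ref{lem:near}(a) gives
$\|f_{\theta^0+tv}-f_0\|_s\le s/4$. By \eqref{eq:Phi},
$H(\theta^0+tv,\theta^0)\le s$, so $tq(v)\le q_n$. For the converse let
$\theta^1$ attain $q_n$. The two laws of the sample have Hellinger affinity at
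least $(1-1/(2n))^n\ge1/2$, and hence overlap at least $1/8$. The triangle
inequality completes the proof.
\end{proof}

Model choice is raised as an open problem in \cite{BM}. The uniformity of
\eqref{eq:main} gives a solution for data from the model, even if $p$ is far
larger than $n$.

\begin{corollary}\label{cor:2}
Let $s(\theta)$ be the number of nonzero weights, $s_0=s(\theta^0)$, and
$\pen(s)=2(C+2)s\log(ep/s)$. For $n\ge2C$ let $\tilde\theta$ maximize
$\log L_n(\theta)-\pen(s(\theta))$ subject to $s(\theta)\le n/(2C)$. Then, for
a numerical constant $C'$,
\[
EH^2(\tilde\theta,\theta^0)\le C's_0\log(ep/s_0)/n.
\]
\end{corollary}

\begin{proof}
We may assume $s_0\le n/(2C)$, since $H^2\le2$. For each admissible support,
apply \eqref{eq:main} to the basis indexed by its union with the support of
$\theta^0$. There are at most $(ep/s)^s$ supports of size $s$. The definition
of $\tilde\theta$ therefore gives
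\[
Ee^{cnH^2(\tilde\theta,\theta^0)}
\le e^{\pen(s_0)/2}\sum_{s=1}^p(ep/s)^se^{C(s+s_0)-\pen(s)/2}
\le e^{\pen(s_0)/2+Cs_0}.
\]
Apply Jensen's inequality.
\end{proof}

We turn to limit laws, for a fixed basis. Relabel so that $\theta_p^0>0$, and
represent $\theta-\theta^0$ by its first $p-1$ coordinates. Near zero, the
possible values coincide with the cone
\[
\mathcal T=\{v\in\mathbb R^{p-1}:v_k\ge0\text{ whenever }\theta_k^0=0\}.
\]
With $e_k$ the unit vectors, put $\dot f_k=D(e_k-e_p)$, so that
$Dv=\sum v_k\dot f_k$. The scores are $\sigma_k=\dot f_k/f_0$ on $\{f_0>0\}$.

Assume that $A_1,\dots,A_p$ are linearly independent, which is equivalent to
identifiability. Then the $\dot f_k$ are linearly independent, because $Dv$
gives mass $-\ell_v(y)e^{-\ell_{\theta^0}(y)}$ to $\{Y>y\}$. The function
$\omega_k(t)=\Phi(t\dot f_k)$ increases continuously from $0$ to $\infty$, and
$\omega_k(t)/t$ is nondecreasing. Define the rates $\eps_{n,k}$ by
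\[
\omega_k(\eps_{n,k})=1/n.
\]
Let $I_{kk}=\int\dot f_k^2/f_0\,d\mu$, where $0/0=0$ and $x/0=\infty$ for
$x>0$. Then $n\eps_{n,k}\ge1/\|\dot f_k\|$, and $n\eps_{n,k}^2\to1/I_{kk}$ by
monotone convergence. So the rate is faster than $n^{-1/2}$ exactly for $k$ in
\[
J=\{k:I_{kk}=\infty\}.
\]
The scores with $k\notin J$ are centred, and their covariance matrix $I$ is
nonsingular. Finally put $x_{n,i}=(\eps_{n,k}\sigma_k(Y_i))_{k<p}$ and
$U_n=\sum_ix_{n,i}$.

\begin{theorem}\label{thm:2}
Let $A_1,\dots,A_p$ be linearly independent, and let $\theta^0\in\Theta$ be
arbitrary.

(a) $\sqrt n(\hat\theta-\theta^0)\wto W$. Here $W_k=0$ for $k\in J$, and
$(W_k)_{k\notin J}$ maximizes $u^TZ-\frac12u^TIu$ under the sign constraints of
$\mathcal T$, where $Z\sim N(0,I)$. If $\theta^0$ is interior, then
$J=\emptyset$, $W\sim N(0,I^{-1})$, and $V-I^{-1}$ and $V_{OLS}-I^{-1}$ are
positive semidefinite for every admissible $M$.

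(b) Fix $k<p$ and $b\ge42$. Uniformly over true values $\theta$ with
$nH^2(\theta,\theta^0)\le b$, we have $\hat\theta_k-\theta_k=O_P(\eps_{n,k})$.
No estimator has error $o_P(\eps_{n,k})$ uniformly over these values.

(c) The sequence $U_n$ is tight. Take any subsequence along which it converges
in law. The limit is the law of $U(1)$ for a L\'evy process $U$, with Gaussian
covariance $\Sigma$, say. For $u\in\mathcal T$ put
\[
\LL(u)=u^TU(1)-\tfrac12u^T\Sigma u+
\sum_{t\le1}\bigl\{\log(1+u^T\Delta U(t))-u^T\Delta U(t)\bigr\}.
\]
Along this subsequence, every weak limit point of
$\hat u=((\hat\theta_k-\theta_k^0)/\eps_{n,k})_{k<p}$ is the law of a maximizer
of $\LL$. If $|J|\le1$ or $\Sigma$ is nonsingular, the maximizer is almost
surely unique, and $\hat u$ converges to it in law.
\end{theorem}

When $J=\emptyset$, the limit in (a) has the classical form of \cite{SL}. Parts
(b) and (c) describe, for all bases and all faces of $\Theta$, the kind of
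behaviour found in \cite{T,BMX}.

\begin{proof}
\emph{Step 1: rates.} Lemma~\ref{lem:lik} gives $\partial_jQ\ge0$ and
$\theta_j^0\partial_jQ\le dQ$ at $\theta^0$. Put
$G(y)=\|y\|_1+d/\min\{\theta_j^0:\theta_j^0>0\}$. Then $EG(Y_1)^2<\infty$ and
\begin{equation}\label{eq:G}
\dot f_k\ge-Gf_0\ \text{ for all }k,\qquad
|\dot f_k|\le Gf_0\ \text{ if }\theta_k^0>0.
\end{equation}
Hence $\theta_k^0=0$ for $k\in J$. For $v\in\mathcal T$ each term $v_j\dot f_j$
is at least $-|v_j|Gf_0$, and therefore
$|v_k\dot f_k|\le|Dv|+\|v\|_1Gf_0$. It follows that
\[
\omega_k(|v_k|)\le4\Phi(Dv)+4\|v\|_1^2EG(Y_1)^2.
\]
If $H=H(\theta^0+v,\theta^0)\le1/30$, then Lemma~\ref{lem:near}(b) and
\eqref{eq:Phi} give
\begin{equation}\label{eq:600}
\|Dv\|\le12H,\qquad\Phi(Dv)\le600H^2.
\end{equation}
Since $D$ is injective, $\|v\|_1=O(H)$, and so $\omega_k(|v_k|)=O(H^2)$. As
$\omega_k(t)/t$ is nondecreasing, for each $b$ there is a constant $C_b$ such
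that, for large $n$,
\begin{equation}\label{eq:box}
nH^2(\theta^0+v,\theta^0)\le b\quad\Longrightarrow\quad
|v_k|\le C_b\eps_{n,k}\ \text{ for all }k.
\end{equation}
With Theorem~\ref{thm:1} and the triangle inequality for $H$, this proves the
upper bound in (b). In particular $\hat u$ is tight.

Let $r=n^{-1/2}$. Splitting $\eps_{n,k}\dot f_k$ according to whether its
modulus exceeds $f_0$ gives
\begin{equation}\label{eq:2r}
\|\eps_{n,k}\dot f_k\|_r\le2r.
\end{equation}
For $\theta^n=\theta^0+\eps_{n,k}(e_k-e_p)$ and large $n$,
Lemma~\ref{lem:near}(a) yields $\|f_{\theta^n}-f_0\|_r\le3r$. Thus
$nH^2(\theta^n,\theta^0)\le42$ by \eqref{eq:Phi}. The overlap of the two laws
of the sample stays bounded away from zero, which proves the lower bound in
(b).

\emph{Step 2: expansion of the likelihood.} Let $v_k=\eps_{n,k}u_k$, with $u$
in a compact subset of $\mathcal T$. All estimates in this step are uniform in
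$u$. We show that
\begin{equation}\label{eq:lin}
\log R_n(\theta^0+v)=\LL_n(u)+o_P(1),\qquad
\LL_n(u)=\sum_i\log(1+u^Tx_{n,i}).
\end{equation}
Write $(f_{\theta^0+v}/f_0)(Y_i)=1+u^Tx_{n,i}+\delta_i$. The variables
$B_i=(\bar f/f_0)(Y_i)$ are iid and integrable. Since $|v|=O(n^{-1/2})$,
Lemma~\ref{lem:lik} gives $|\delta_i|=O(B_i/n)$. Hence
$\max_i|\delta_i|=o_P(1)$ and $\sum_i\delta_i^2=o_P(1)$. By \eqref{eq:G},
$\min_iu^Tx_{n,i}\ge-o_P(1)$. Therefore
\[
\log R_n(\theta^0+v)-\LL_n(u)=\sum_i\delta_i+
O\Bigl(\frac1n\sum_iB_i\min(1,|x_{n,i}|)\Bigr)+o_P(1).
\]
The middle term tends to zero by dominated convergence. By Lemma~\ref{lem:lik}
and the law of large numbers for the coefficients of $g_2$,
\[
\sum_i\delta_i=n\int_{f_0>0}g_2(v)\,d\mu+o_P(1)
=-n\int_{f_0=0}g_2(v)\,d\mu+o_P(1).
\]
By \eqref{eq:tree}, \eqref{eq:mult} and \eqref{eq:2r}, the modulus of the last
integral is at most $r\|g_2(v)\|_r\le2r\|Dv\|_r^2=O(n^{-3/2})$. This proves
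\eqref{eq:lin}.

\emph{Step 3: the limit process.} The definition of $\eps_{n,k}$ and
$\int\dot f_k\,d\mu=0$ show that $nE\min(|x_{n,1}|,|x_{n,1}|^2)$ and
$n|Ex_{n,1}|$ are bounded. So $U_n$ and $\sum_i|x_{n,i}|^2$ are tight. The
gradient of $\LL_n$ is
$U_n-\sum_ix_{n,i}\,u^Tx_{n,i}/(1+u^Tx_{n,i})$. It is therefore $O_P(1)$,
uniformly on compact subsets of $\mathcal T$.

Pass to a subsequence on which $U_n$ converges. We use two classical facts on
iid triangular arrays \cite[Chapters 15 and 16]{K}. The partial sum processes
converge in the Skorokhod topology to a L\'evy process $U$. If $\Pi$ is its
L\'evy measure, then for all but countably many $\delta>0$,
\[
nE\bigl[x_{n,1}x_{n,1}^T;\,|x_{n,1}|\le\delta\bigr]\to
\Sigma+\int_{|x|\le\delta}xx^Td\Pi(x).
\]
By \eqref{eq:G} the jumps of $U$ are nonnegative. Coordinates outside $J$ have
no jumps, as their scores are square integrable. Hence $\LL$ is well defined
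and concave on $\mathcal T$.

Write $\LL_n(u)=u^TU_n+\sum_i\{\log(1+u^Tx_{n,i})-u^Tx_{n,i}\}$. The sum of the
terms with $|x_{n,i}|>\delta$ converges, jointly with $U_n$, to the
corresponding sum over jumps, by continuous mapping. The other terms add up to
\[
-\tfrac12(1+O(\delta))\sum_i(u^Tx_{n,i})^21\{|x_{n,i}|\le\delta\}.
\]
The last sum has variance $O(\delta^2)$, and its mean tends to $u^T\Sigma u$ as
$n\to\infty$ and then $\delta\to0$. Thus the finite-dimensional laws of $\LL_n$
converge to those of $\LL$. By the gradient bound, $\LL_n\wto\LL$ in the
topology of locally uniform convergence. Since $\hat u$ is tight,
\eqref{eq:lin} shows that in every joint limit point of $(\hat u,\LL_n)$ the
first component maximizes the second.

\emph{Step 4: the maximizer.} For $j\notin J$, $k\in J$ and $b>0$, the
Cauchy--Schwarz inequality gives
\[
n\eps_{n,j}\eps_{n,k}E\bigl[|\sigma_j\sigma_k|;\,|x_{n,1}|\le1\bigr]
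\le n\eps_{n,j}\eps_{n,k}b^2+
\bigl(n\eps_{n,j}^2E[\sigma_j^2;\,|\sigma|>b]\bigr)^{1/2}.
\]
Letting $n\to\infty$ and then $b\to\infty$ shows $\Sigma_{jk}=0$. So $\LL$ is
the sum of a function of $(u_k)_{k\in J}$ and a strictly concave quadratic
function of the other coordinates. By the central limit theorem, the latter is
the function in (a) after rescaling by the factors $I_{jj}^{-1/2}$. Its law
does not depend on the subsequence, and $\mathcal T$ is a product set. Together
with (b), this proves the convergence in (a).

If $\Sigma$ is nonsingular, then $\LL$ is strictly concave. If $J=\{k\}$, then
$t\mapsto\LL(te_k)$ is either strictly concave or linear. By \eqref{eq:lin},
Fatou's lemma and \eqref{eq:box}, $Ee^{\LL(te_k)/2}\to0$ as $t\to\infty$. So it
is linear with nonnegative slope only with probability zero. This completes
(c).

\emph{Step 5: comparison with projection.} At an interior point, \eqref{eq:G}
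gives $J=\emptyset$. Under $P_\theta$, the variable $\min_jY_j/w_j$ is
exponential with rate $A_\theta(w)$, and the margins do not depend on $\theta$.
So \eqref{eq:phi} yields
\begin{equation}\label{eq:unb}
E_{\theta^0+v}\varphi-E_{\theta^0}\varphi
=S^{-1}\int hA_{\theta^0}\log\frac{A_{\theta^0+v}}{A_{\theta^0}}\,dM
=v+O(|v|^2).
\end{equation}
As $|\varphi(y)|=O(1+\|\log y\|_1)$, Lemma~\ref{lem:lik} permits
differentiation under the integral. Thus $E\varphi\sigma^T$ is the identity
matrix, and
$\mathrm{cov}\,\varphi-I^{-1}=\mathrm{cov}(\varphi-I^{-1}\sigma)$ is positive
semidefinite.
\end{proof}

By linearity, $\sqrt n(A_{\hat\theta}-A_{\theta^0})\wto h^TW$ in
$\mathcal C(\Delta_d)$, at every $\theta^0\in\Theta$. Finally, the order $p/n$
in Theorem~\ref{thm:1} cannot be improved for any identifiable basis.

\begin{corollary}\label{cor:3}
If $A_1,\dots,A_p$ are linearly independent, then
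\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\theta\in\Theta}\
nE_\theta H^2(\tilde\theta,\theta)\ge(p-1)/4,
\]
where the infimum is over all estimators with values in $\Theta$.
\end{corollary}

\begin{proof}
Near an interior point $\theta^0$, the set $\{f_\theta>0\}$ does not depend on
$\theta$. As in \eqref{eq:G}, $|\nabla\sqrt{f_\theta}|^2$ is bounded there by a
multiple of the integrable function $(1+\|y\|_1^2)\bar f$. So
$\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2(\mu)$, and
$H^2(\eta,\theta)\sim\frac14(\eta-\theta)^TI(\eta-\theta)$ as
$\eta,\theta\to\theta^0$. By identifiability and compactness,
$H(\cdot,\theta^0)$ is bounded away from zero outside each neighbourhood of
$\theta^0$. Apply the local asymptotic minimax theorem
\cite[Theorem 8.11]{vdV} with the loss $\min(u^TIu/4,b)$. It gives the lower
bound $E\min(\chi^2_{p-1}/4,b)$. Let $b\to\infty$.
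\end{proof}

\section{Examples}

\subsection{Rates between $n^{-1/2}$ and $n^{-1}$}

Let $d=2$, identify $(t,1-t)\in\Delta_2$ with $t$, and write
$y=(s(1-x),sx)$. A spectral density $\psi$ gives $(s,x)$ the Lebesgue density
\[
e^{-\ell(y)}\Bigl\{s\int_x^1t\psi(t)\,dt\int_0^x(1-t)\psi(t)\,dt
+x(1-x)\psi(x)\Bigr\}.
\]
Suppose that the true spectral density is asymptotic to $c_0t^\beta$ as
$t\to0$, where $\beta>0$, while the $k$th basis density tends to $c_1>0$. As
$x\to0$, uniformly in $s$, the braces are asymptotic to
$c_0x^{\beta+1}(1+s/(\beta+1))$, and
\[
\sigma_k=\frac{c_1}{c_0}\,x^{-\beta}\,\frac{1+s}{1+s/(\beta+1)}\,(1+o(1))+O(s).
\]
With $\alpha=1+2/\beta$ and small fixed $x_0$, integration gives
$P(\sigma_k>t,\ x<x_0)\sim\gamma t^{-\alpha}$ as $t\to\infty$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac{c_0^{1-\alpha}c_1^\alpha}{\beta+2}\int_0^\infty
e^{-s}(1+s)^\alpha\Bigl(1+\frac s{\beta+1}\Bigr)^{1-\alpha}ds.
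\end{equation}

Take $p=2$, $\psi_1=2$, $\psi_2\propto\{t(1-t)\}^\beta$ with $\beta>2$, and
$\theta^0=(0,1)$. The two endpoints contribute equally, and $\omega_1(t)$ is
asymptotic to a multiple of $t^\alpha$. Hence
$\eps_{n,1}\asymp n^{-\beta/(\beta+2)}$. Theorem~\ref{thm:2}(c) holds along the
full sequence, with $U$ a centred $\alpha$-stable process without negative
jumps. Every exponent in $(1/2,1)$ occurs in this way.

The rate $1/n$ occurs if $\Psi_1$ is replaced by $2\delta_{1/2}$. Indeed, the
diagonal then has probability $\theta_1/\ell_\theta(1,1)$, so $\dot f_1$ has
mass on $\{f_0=0\}$.

\subsection{The loss from projection}

Return to $\psi_1=2$. The linear estimators of \cite{BM} still have normal
limits at $\theta^0=(0,1)$, because the proof there does not use interiority.
Their variances are positive. Otherwise $\varphi$ would be constant almost
everywhere, since $f_0>0$, and this would contradict \eqref{eq:unb}. After
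truncation to $[0,1]$, the estimate of $\theta_1$ therefore exceeds $n^{-1/2}$
with probability bounded away from zero. By \eqref{eq:600}, its squared
Hellinger risk is at least a multiple of
\[
\omega_1(n^{-1/2})\asymp n^{-1/2-1/\beta}.
\]
The risk of $\hat\theta$ is $O(1/n)$.

\subsection{The model of Beran and Mainik}

The basis in \cite[section 5]{BM} is
\[
\psi_1(t)=\begin{cases}\frac a2(1-\cos3\pi t),&t\le2/3,\\
ab(1+\cos(3\pi t/2)),&t>2/3,\end{cases}
\]
together with $\psi_2(t)=\psi_1(1-t)$ and $\psi_3(t)=\pi\sin\pi t$. Here
$a,b>0$ are normalizing constants. Take $\theta^0=(1,0,0)$, and let the first
weight play the role of $\theta_p$.

For $k=2$ the calculation above applies with $\beta=2$, $c_0=9\pi^2a/4$ and
$c_1=ab$. For $k=3$ the score is $O(1/x+s)$ near $x=0$, which is square
integrable against a density of order $x^3$. The other zero of $\psi_1$, at
$2/3$, contributes finite information, because $1/(s+(x-2/3)^2)$ is locally
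integrable. So $J=\{2\}$ and $\omega_2(t)\sim2\gamma t^2\log(1/t)$, with
$\gamma$ from \eqref{eq:gamma}. The score $\sigma_2$ is in the domain of
attraction of the normal law, and Theorem~\ref{thm:2}(c) gives
\[
\sqrt{\gamma\,n\log n}\ \hat\theta_2\wto\max(Z,0),\qquad Z\sim N(0,1).
\]
As in the previous subsection, the linear estimators of $\theta_2$ have
nondegenerate limits at rate $n^{-1/2}$. Their relative efficiency at this
point is zero.

\section{Final remarks}

As in the main theorem of \cite{BM}, the margins were taken to be known.
Theorem~\ref{thm:1} has no analogue for estimators based on ranks. To see this,
take as basis complete dependence and a bivariate Gumbel copula close to it.
The two laws are mutually singular, but for fixed $n$ the laws of the ranks can
be made arbitrarily close.

The numerical constants obtained here are very large, and no efficient
algorithm for maximizing the likelihood in high dimension is claimed. If
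$|J|\ge2$ and $\Sigma$ is singular, the maximizer in Theorem~\ref{thm:2}(c) has
not been shown to be unique; parts (a) and (b) are unaffected. Data that are
only in the domain of attraction of the model are not covered.

\end{document}
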